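\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\fA}{\mathbf{A}}
\newcommand{\bA}{\bar{\mathbf{A}}}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fY}{\mathbf{Y}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\CI}{\mathbb{C}_{\rm I}(\mathcal{P}_{\mathbf{A}})}

\begin{document}

\title{Identification over Affine Poisson Channels:\\ Capacity Bounds via a Linear Test and a Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In olfactory molecular communication, a receiver often has to decide only whether one particular mixture of molecules was released. Salariseddigh, Koeppl, Boche and Jamali modeled this task as deterministic identification over a discrete affine Poisson channel. They stated lower and upper bounds on the rate $R$ of codebooks of size $2^{(T\log T)R}$, where $T$ is the rank of the affinity matrix. We give a short, self-contained proof of these bounds under their conditions on the dimension, sparsity, rank and orthogonality of the matrix, taking the last condition to mean that only $o(T)$ columns in total violate orthogonality. The decoder is one linear threshold test, and the converse is a coupling followed by a volume comparison. The converse needs no orthogonality and lowers the upper bound by at least $1/2$. For the lower bound, orthogonality can be relaxed to a determinant condition, which also covers integer affinities and causal inter-symbol interference. The orthogonality condition can alternatively be read column by column, and we show by an example that the lower bound is false under that reading.
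\end{abstract}

\section{Introduction}
An identification code \cite{AD89} lets a receiver test whether a message of its own choice was transmitted. With a deterministic encoder, the number of identifiable messages is exponential in the block length $N$ for discrete memoryless channels \cite{SPBD22}. It grows as $2^{(N\log N)R}$ for the Poisson channel, both without \cite{Poisson23} and with inter-symbol interference (ISI) \cite{ISI24}. The work \cite{CDBW25} explains this scale for memoryless channels through packings of output distributions. Codes that place their words on nested spheres and test projections of the output were introduced in \cite{Galaxy25}. Refinements of these codes show that the capacity equals $1/2$ for the memoryless Gaussian \cite{Gauss26} and Poisson \cite{Bernoulli26} channels; see also \cite{HB26} for Gaussian noise with memory.

In olfactory molecular communication, a message is a mixture of $N$ molecule types, observed through $K$ cross-reactive receptor types \cite{Jamali23}. The discrete affine Poisson channel (DAPC) describes this situation by a $K\times N$ affinity matrix. Its identification capacity is bounded in \cite[Th.~1]{SKBJ24} under four conditions \textbf{C1}--\textbf{C4} on that matrix, and we know of no other treatment of this theorem. The argument in \cite{SKBJ24} runs through seven lemmas. It uses zonotope volumes, singular values of submatrices, fourth moments of Poisson variables, an upper bound on sphere packing density and an expansion of likelihood ratios.

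We prove the bounds without these tools. Our contributions are as follows.
\begin{itemize}
\item \textbf{Linear Decoder:} Under \textbf{C1}--\textbf{C4}, we obtain the lower bound by packing the mean vectors of the output and keeping those of nearly equal length. One inner product then identifies each message, and one use of Chebyshev's inequality bounds both errors.
\item \textbf{Coupling Converse:} Under \textbf{C1}--\textbf{C3} alone, we show that the mean vectors of a reliable code are separated in $\ell_1$-norm and count them inside the column space of the matrix. This gives a smaller upper bound, with no case distinction.
\item \textbf{Scope of the Theorem:} Condition \textbf{C4} allows $o(T)$ exceptions to orthogonality. We prove the whole theorem when they are counted in total. When they are counted per column, the lower bound is false, and we prove it under the determinant estimate that the calculation in \cite{SKBJ24} requires.
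\end{itemize}

The ingredients have precedents. The closest is \cite[Th.~7]{Gauss26}, where a spherical code with one projection test achieves rate $1/4$ on the Gaussian channel. We take the form of the decoder from there and from \cite{Galaxy25}. To meet a peak constraint, \cite{Bernoulli26} rotates a layered spherical code at random and expurgates it. We instead pack the admissible set first, as in \cite{Poisson23,SKBJ24}, and then select a spherical shell by the pigeonhole principle, a device due to Behrend \cite{Behrend46}. Treating a code as a packing in total variation is standard \cite{CDBW25}, as is the coupling of Poisson variables \cite{Lindvall92}. All steps are proved below.

\textbf{Notations:} We write $[\![M]\!]=\{1,\ldots,M\}$, $\dag$ for transposition, $\langle\cdot,\cdot\rangle$ for the inner product, and $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$-norms. The symbol $\delta_{\kappa,1}$ equals $1$ if $\kappa=1$ and $0$ otherwise. Logarithms are binary, and asymptotic notation refers to $N\to\infty$.

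\section{System Model and Coding Preliminaries}
We recall the channel and the codes of \cite{SKBJ24}.

\subsection{Affine Poisson Channel}
The input $\fx\in\mathbb{R}_+^N$ lists the release rates of the molecule types. It is \emph{admissible} if $x_n\le C_{\max}$ for all $n$ and $N^{-1}\sum_n x_n\le C_{\rm avg}$. The output $\fY$ of the DAPC $\mathcal{P}_{\fA}$ consists of $K$ independent Poisson variables with mean vector
\begin{equation}
\fu=\bA\fx+\bm{\lambda},\qquad \bA\triangleq\fA\,\mathrm{diag}(v_1,\ldots,v_N).
\end{equation}
The affinity matrix $\fA$ is non-negative, and its non-zero entries lie in $[A_{\min},A_{\max}]$. The channel responses $v_n$ lie in $[v_{\min},v_{\max}]$, and the interference levels $\lambda_k$ lie in $[\lambda_{\min},\lambda_{\max}]$. These six endpoints, $C_{\max}$ and $C_{\rm avg}$ are positive constants. We put $T\triangleq\mathrm{rank}(\fA)=\mathrm{rank}(\bA)$.

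\subsection{Identification Coding}
\begin{definition}
An $(N,M,\varepsilon_1,\varepsilon_2)$-code consists of admissible inputs $\fc^1,\ldots,\fc^M$ and sets of outputs $\Z_1,\ldots,\Z_M$ such that, for all $i\ne j$,
\begin{align*}
P_{e,1}(j)&\triangleq\Pr(\fY\notin\Z_j\mid\fc^j)\le\varepsilon_1,\\
P_{e,2}(i,j)&\triangleq\Pr(\fY\in\Z_j\mid\fc^i)\le\varepsilon_2 .
\end{align*}
A rate $R>0$ is achievable if, for all $\varepsilon_1,\varepsilon_2>0$, such codes with $M\ge2^{(T\log T)R}$ exist for all large $N$. The identification capacity $\CI$ is the supremum of the achievable rates.
\end{definition}

\section{Identification Capacity of the DAPC}
Two questions guide this section: how far apart must the mean vectors of two mixtures be, and how many vectors at that distance can the affinity matrix produce? We first state the conditions and the theorem, and then answer these questions for achievability and for the converse.

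\subsection{Main Results}
For $\G\subset[\![N]\!]$, let $\bA_{\G}$ consist of the columns of $\bA$ indexed by $\G$, and let $f(\G)\triangleq\det(\bA_{\G}^\dag\bA_{\G})$. The conditions of \cite{SKBJ24} are the following.

\textbf{C1:} $K=N^\kappa$ with $\kappa\in(0,1]$.

\textbf{C2:} Every row of $\fA$ has at most $F=\mathcal{O}(T^l)$ non-zero entries, where $l\in[0,1)$.

\textbf{C3:} $T=K^\tau$ with $1\le 1/\tau\le\kappa+(1-\delta_{\kappa,1})l$.

\textbf{C4:} Let $\G^*$ maximize $f$ among sets of size $T$, and let $\mathbf{H}\triangleq\bA_{\G^*}^\dag\bA_{\G^*}$. Only $o(T)$ columns of $\mathbf{H}$ have a non-zero inner product with some other column of $\mathbf{H}$.

Our proof needs only the following consequence of \textbf{C4}.

\textbf{C4$'$:} Some set $\G$ of $m=T-o(T)$ columns satisfies $\log f(\G)\ge-o(T\log T)$.

\begin{theorem}\label{Th}
Let $\mathcal{P}_{\fA}$ satisfy \textbf{C1}--\textbf{C4} with $0\le l<1/4$. Then
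\begin{equation}\label{Eq.Old}
\frac12-\Big(\frac\kappa4+l\Big)\le\CI\le\frac12+\kappa+l+2(1-\delta_{\kappa,1})l .
\end{equation}
More precisely,
\begin{equation}\label{Eq.New}
\frac12-\frac1{4\tau}-\frac{3l}4\le\CI\le\frac1\tau+l .
\end{equation}
The upper bounds hold without \textbf{C4}, and for the lower bounds \textbf{C4} may be replaced by \textbf{C4$'$}.
\end{theorem}
\begin{proof}
Since $1/\tau\le\kappa+(1-\delta_{\kappa,1})l\le\kappa+l$ by \textbf{C3}, \eqref{Eq.New} implies \eqref{Eq.Old}. The two sides of \eqref{Eq.New} are proved in Subsections~\ref{Sec.Ach} and~\ref{Sec.Conv}.
\end{proof}

\begin{remark}[\textbf{Reading of C4}]
Our \textbf{C4} follows the verbal statement in \cite{SKBJ24}, which counts the offending columns. The formula accompanying it can also be read \emph{column-wise}: each column of $\mathbf{H}$ is orthogonal to all but $o(T)$ of the others. This weaker condition is the one suggested by the ISI application in \cite{SKBJ24}. It does not suffice for the lower bound, as the next proposition shows. The rate calculation in \cite[App.~B]{SKBJ24} bounds $\log f(\G^*)$ from above at a point where a bound from below is needed. That missing bound is \textbf{C4$'$} with $\G=\G^*$.
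\end{remark}

\begin{proposition}\label{Prop}
There is a DAPC satisfying \textbf{C1}--\textbf{C3} with $\kappa=\tau=1$ and $l=0$, as well as the column-wise version of \textbf{C4}, for which $\CI\le1/5$. The lower bound in \eqref{Eq.Old} would be $1/4$.
\end{proposition}
\begin{proof}
See Appendix~\ref{App}. The proof of Theorem~\ref{Th} does not use this example.
\end{proof}

Condition \textbf{C4$'$} is easy to verify in the cases of practical interest below, including the ISI-free and causal ISI channels.

\begin{corollary}[\textbf{Integer Affinities}]
If $\fA$ has integer entries and satisfies \textbf{C1}--\textbf{C3} with $l<1/4$, then \eqref{Eq.Old} and \eqref{Eq.New} hold.
\end{corollary}
\begin{proof}
For a set $\G$ of $T$ independent columns, $\det(\fA_{\G}^\dag\fA_{\G})$ is a positive integer. Hence $f(\G)\ge v_{\min}^{2T}$, which gives \textbf{C4$'$}.
\end{proof}

\begin{corollary}[\textbf{Poisson Channel with Causal ISI}]
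Let $\fA$ be an $N\times N$ lower triangular matrix with non-zero diagonal entries and $\mathcal{O}(N^l)$ non-zero entries per row, where $0\le l<1/4$. Then
\[
\frac14-\frac{3l}4\le\CI\le1+l .
\]
\end{corollary}
\begin{proof}
Here $\kappa=\tau=1$ and $f([\![N]\!])\ge(A_{\min}v_{\min})^{2N}$.
\end{proof}

Both parts of the proof use that $K=T^{1/\tau}$ and that the mean vector of every admissible input lies in $[0,L]^K$, where
\[
L\triangleq\lambda_{\max}+FA_{\max}v_{\max}C_{\max}=\mathcal{O}(T^l).
\]

\subsection{Achievability}\label{Sec.Ach}
We proceed in two steps.
\begin{itemize}
\item \textbf{Step 1:} We find many mean vectors that are far apart and have almost the same length.
\item \textbf{Step 2:} We separate each of them from all the others by a hyperplane.
\end{itemize}

\textbf{Choice of Molecule Types:}
We first check that \textbf{C4} implies \textbf{C4$'$}. Let $\G\subset\G^*$ index the $m=T-o(T)$ columns of $\mathbf{H}$ that are orthogonal to all others. The entries $h_{n,s}$ of $\mathbf{H}$ are non-negative. Since $f(\G^*)>0$, no column of $\bA_{\G^*}$ vanishes, so $h_{s,s}\ge(A_{\min}v_{\min})^2$. For distinct $s,t\in\G$,
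\[
0=\sum_{n\in\G^*}h_{n,s}h_{n,t}\ge h_{s,s}h_{s,t},
\]
and so $h_{s,t}=0$. Thus $f(\G)=\prod_{s\in\G}h_{s,s}\ge(A_{\min}v_{\min})^{2m}$. From now on, $\G$ is any set as in \textbf{C4$'$}.

\textbf{Codebook Construction:}
Fix $\varepsilon>0$ and put
\[
c\triangleq\min\{C_{\rm avg},C_{\max}\},\quad
\psi\triangleq\sqrt{KL^3/\varepsilon},\quad r^2\triangleq4\psi+1 .
\]
All inputs supported on $\G$ with entries in $[0,c]$ are admissible. Their mean vectors form an $m$-dimensional parallelepiped of volume $c^m\sqrt{f(\G)}$. Choose in it a maximal set of points with pairwise distances at least $r$. On this set, the integer $\lfloor\|\fu\|^2\rfloor$ takes at most $KL^2+1$ values. Keep the points $\fu^1,\ldots,\fu^M$ that share the most frequent value. Then, for $i\ne j$,
\begin{equation}\label{Eq.Shell}
\|\fu^i-\fu^j\|^2\ge4\psi+1,\qquad\|\fu^i\|^2\le\|\fu^j\|^2+1 .
\end{equation}

\textbf{Rate Analysis:}
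By maximality, the $m$-dimensional balls of radius $r$ around the points of the original set cover the parallelepiped. Since $\Gamma(s+1)\ge(s/e)^s$, each ball has volume $(\pi r^2)^{m/2}/\Gamma(\frac m2+1)\le(2\pi er^2/m)^{m/2}$. Therefore
\begin{equation}
M\ge\frac{\sqrt{f(\G)}}{KL^2+1}\Big(\frac{c^2m}{2\pi er^2}\Big)^{m/2}.
\end{equation}
Inserting $r^2=\mathcal{O}(T^{1/(2\tau)+3l/2})$ and \textbf{C4$'$} yields
\begin{equation}\label{Eq.Rate}
\log M\ge\Big(\frac12-\frac1{4\tau}-\frac{3l}4-o(1)\Big)T\log T .
\end{equation}

\textbf{Encoding:}
Message $i$ is sent as the input $\fc^i$ supported on $\G$ whose mean vector is $\fu^i$.

\textbf{Decoding:}
The decoding set of message $j$ is the half-space
\[
\Z_j\triangleq\big\{\mathbf{y}:\langle\fu^j,\mathbf{y}\rangle>\|\fu^j\|^2-\psi\big\}.
\]
When any message $i$ is sent, $\langle\fu^j,\fY\rangle$ has mean $\langle\fu^j,\fu^i\rangle$ and variance $\sum_k(u_k^j)^2u_k^i\le KL^3=\varepsilon\psi^2$. Chebyshev's inequality gives
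\begin{equation}\label{Eq.Cheb}
\Pr\big(|\langle\fu^j,\fY\rangle-\langle\fu^j,\fu^i\rangle|\ge\psi\ \big|\ \fc^i\big)\le\varepsilon .
\end{equation}

\textbf{Calculation of Type I Error:}
For $i=j$, the mean $\|\fu^j\|^2$ lies $\psi$ above the threshold. Hence $P_{e,1}(j)\le\varepsilon$ by \eqref{Eq.Cheb}.

\textbf{Calculation of Type II Error:}
For $i\ne j$, \eqref{Eq.Shell} gives
\[
\langle\fu^j,\fu^i\rangle=\frac{\|\fu^j\|^2+\|\fu^i\|^2-\|\fu^i-\fu^j\|^2}2\le\|\fu^j\|^2-2\psi .
\]
The mean now lies at least $\psi$ below the threshold, so $P_{e,2}(i,j)\le\varepsilon$ by \eqref{Eq.Cheb}. As $\varepsilon$ was arbitrary, \eqref{Eq.Rate} proves the lower bound in \eqref{Eq.New}.

\subsection{Upper Bound (Converse Proof)}\label{Sec.Conv}
There are again two steps.
\begin{itemize}
\item \textbf{Step 1:} Reliability keeps the mean vectors apart.
\item \textbf{Step 2:} A volume comparison in dimension $T$ counts them.
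\end{itemize}

\begin{lemma}[\textbf{Distance of Mean Vectors}]\label{Lem}
Every $(N,M,\frac14,\frac14)$-code satisfies $\|\bA\fc^i-\bA\fc^j\|_1\ge1/2$ for $i\ne j$.
\end{lemma}
\begin{proof}
Let $\fu,\fu'$ be the mean vectors of $\fc^i,\fc^j$, and let $\mathbf{w}$ be their coordinate-wise minimum. Take vectors $\mathbf{S}_0,\mathbf{S},\mathbf{S}'$ of mutually independent Poisson variables with means $\mathbf{w}$, $\fu-\mathbf{w}$ and $\fu'-\mathbf{w}$. Then $\fY=\mathbf{S}_0+\mathbf{S}$ and $\fY'=\mathbf{S}_0+\mathbf{S}'$ are distributed as the outputs for $\fc^i$ and $\fc^j$. If they differ, then $\|\mathbf{S}\|_1+\|\mathbf{S}'\|_1\ge1$. Hence
\begin{align*}
\tfrac12&\le\Pr(\fY\in\Z_i)-\Pr(\fY'\in\Z_i)\le\Pr(\fY\ne\fY')\\
&\le\mathbb{E}\big[\|\mathbf{S}\|_1+\|\mathbf{S}'\|_1\big]=\|\fu-\fu'\|_1 .\qedhere
\end{align*}
\end{proof}

Suppose that $M$ vectors in a $d$-dimensional subspace have $\ell_1$-norms at most $\rho$ and pairwise $\ell_1$-distances at least $\theta$. Within the subspace, the open $\ell_1$-balls of radius $\theta/2$ around them are disjoint and lie in a ball of radius $\rho+\theta/2$. Comparing volumes gives
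\begin{equation}\label{Eq.Pack}
M\le(1+2\rho/\theta)^d .
\end{equation}
By Lemma~\ref{Lem}, this applies to the vectors $\bA\fc^i$ of any $(N,M,\frac14,\frac14)$-code, with $d=T$, $\rho=KL$ and $\theta=1/2$. Thus
\[
\log M\le T\log(1+4KL)\le\Big(\frac1\tau+l\Big)T\log T+\mathcal{O}(T).
\]
This is the upper bound in \eqref{Eq.New}, and Theorem~\ref{Th} is proved.

\section{Conclusion}
Under \textbf{C1}--\textbf{C4}, with the exceptions to orthogonality counted in total, the capacity bounds for the DAPC follow from two volume comparisons, Chebyshev's inequality and a coupling. Orthogonality serves only to bound a determinant from below, and its column-wise version is too weak for this purpose. The bounds are not tight: for $\fA=\mathbf{I}$ they read $1/4$ and $1$, while the memoryless Poisson channel has capacity $1/2$ \cite{Bernoulli26}. We leave open the exact capacity for general affinity matrices.

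\appendices
\section{Proof of Proposition~\ref{Prop}}\label{App}
Take $K=N$ and $v_n=\lambda_k=C_{\max}=C_{\rm avg}=1$. Let $\mathbf{B}$ have entry $1$ at $(k,n)$ if $\lceil k/5\rceil=\lceil n/5\rceil$, and $0$ elsewhere. Put
\[
\fA=\bA=\mathbf{B}+\mathbf{E},\qquad\mathbf{E}\triangleq\mathrm{diag}(2^{-3},2^{-4},\ldots,2^{-N-2}).
\]
No entry of $\fA$ depends on $N$, the non-zero entries lie in $[1,2]$, and each row has at most five of them. Since $\mathbf{B}$ is positive semidefinite and $\mathbf{E}$ is positive definite, $T=N$. Hence \textbf{C1}--\textbf{C3} hold with $\kappa=\tau=1$ and $l=0$. The matrix $\mathbf{H}=\fA^\dag\fA$ is block diagonal with blocks of size at most five, so each of its columns is orthogonal to all but at most four others. This is the column-wise version of \textbf{C4}.

Consider an $(N,M,\frac14,\frac14)$-code. The entries of its codewords lie in $[0,1]$, so
\[
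\|\mathbf{E}(\fc^i-\fc^j)\|_1\le\sum_{n\ge1}2^{-n-2}=\tfrac14 .
\]
By Lemma~\ref{Lem} and the triangle inequality, $\|\mathbf{B}\fc^i-\mathbf{B}\fc^j\|_1\ge1/4$ for $i\ne j$. The vectors $\mathbf{B}\fc^i$ have $\ell_1$-norm at most $5N$ and lie in the column space of $\mathbf{B}$, which has dimension $\lceil N/5\rceil$. Now \eqref{Eq.Pack} gives $M\le(1+40N)^{\lceil N/5\rceil}$, and therefore $\CI\le1/5$. \hfill$\square$

\end{document}
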